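\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\Zmax}{Z_{\max}}
\newcommand{\cComb}{\textsf{cComb}}
\newcommand{\cCast}{\textsf{cCast}}
\newcommand{\para}[1]{\par\smallskip\noindent$\blacktriangleright$~\emph{#1}}

\title{\textbf{Commutative Combining With the Cloud\\ in Symmetric Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ``computing with the cloud'' model of Afek, Giladi and Patt-Shamir, $n$
processors hold $s$-bit inputs, and the product of the inputs under an
associative operator has to be written to a passive storage node. For
commutative operators and symmetric links, they showed how to do this within an
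$O(\log^2 n)$ factor of the optimal time, provided that every link between
processors is ``fat,'' i.e., carries a whole operand in one round.

We keep the assumptions of a commutative operator, symmetric links, a single
cloud node and a known topology, and improve this result in two ways. For
\emph{arbitrary} link bandwidths, we achieve ratio $O(\log^2 n/\log\log n)$. For
fat links we achieve ratio $O(\log n)$; if in addition the operator acts
separately on pieces that fit in every cloud link, the time is optimal up to a
constant factor and an additive $O(\log n)$. We also prove lower bounds for
algorithms that only forward bits and use the operator as a black box. For such
algorithms our fat-links bound is tight on the wheel network, and it cannot be
extended to all symmetric networks.
\end{abstract}

\section{Introduction}

Cloud storage can serve as a communication medium, next to the links that
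connect processors to each other. Afek, Giladi and Patt-Shamir~\cite{AGP}
captured this in the \emph{computing with the cloud} (CWC) model. Their central
task is \emph{combining}: each of $n$ processors has an $s$-bit operand, and the
product of all operands should be stored in the cloud. Their main theorem
\cite[Theorem~3.15]{AGP} applies when the operator is commutative, the links are
symmetric, and all links between processors have bandwidth at least $s$. It
gives an algorithm that takes $O(\Zmax\log^2 n)$ rounds, where $\Theta(\Zmax)$
is the time the slowest processor needs to upload one operand. They left open
whether a good approximation ratio is possible with general bandwidths.

To see what is missing, let $s=n$, and consider $n$ processors that form a
clique of one-bit links. One of them has a cloud link of bandwidth $n$. Any
single processor can upload its operand in $O(1)$ rounds, by scattering it among
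its neighbors. Yet the algorithms of~\cite{AGP} take $\Omega(n)$ rounds here.
Their algorithm for general graphs begins by uploading all operands, and their
fat-links algorithm sends whole operands over individual links.

In this paper we show that in every symmetric network, combining under a
commutative operator is slower than the slowest single upload by a factor of
only $O(\log^2 n/\log\log n)$. With fat links, the factor drops to $O(\log n)$.

\subsection{Model Specification}

We use the model of~\cite{AGP} with one cloud node. A network consists of a set
$V_p$ of $n$ \emph{processing nodes} and a \emph{cloud node} $v_c$. Each link
$e$ has a positive integer bandwidth $w(e)$. Links between processing nodes are
called \emph{local} and form the graph $G_p$. The other links are \emph{cloud
links}. We write $b_c(x)=w(x,v_c)$, with $b_c(x)=0$ if $x$ has no cloud link,
and $b_c(B)=\sum_{x\in B}b_c(x)$. Every processing node has a path to $v_c$.

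Execution is synchronous, link $e$ carries up to $w(e)$ bits per round, and
local computation is free. The cloud node only stores files. In one round a
node may use its cloud link to write, or to read, one contiguous range of a
file. Addresses and other metadata are assumed to fit within the bandwidth.
Concurrent reads are allowed, but a location that is being written cannot be
accessed by another operation at that time. As in~\cite{AGP}, the network is
known, and schedules are computed in advance.

\subsection{Problems Considered and Main Results}

In the task \cComb, node $i$ holds $S_i\in\{0,1\}^s$, and
$S_1\otimes\cdots\otimes S_n$ must be written to the cloud. Throughout the
paper, $\otimes$ is an associative and \emph{commutative} operator on
$\{0,1\}^s$ that has a unit. In the task \cCast, an $s$-bit file in the cloud
must be delivered to all processing nodes.

\paragraph{Symmetric networks.}
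A network is \emph{symmetric} if $w(u,v)=w(v,u)$ for every link. Let $W$ be the
maximum, over the processing nodes $i$, of the time needed to route $s$ bits
from $i$ to the cloud when the network is otherwise idle. Every deterministic
algorithm for \cComb{} needs $\Omega(W)$ rounds. Our main result
(Theorem~\ref{thm:main}) is that in every symmetric network, \cComb{} can be
solved in
\[
O\!\left(W\cdot\frac{\log^2 n}{\log\log n}\right)
\]
rounds. This answers the question of~\cite{AGP} for symmetric links and
commutative operators.

\paragraph{Fat links.}
A \emph{fat-links} network is a symmetric network in which $G_p$ is connected
and every local link has bandwidth at least $s$. In this case
$W=\Theta(\Zmax)$, and we prove the following.
\begin{itemize}
\item \cComb{} can be solved in $O(\Zmax\log(2+n/\Zmax))$ rounds, and \cCast{}
in an optimal $O(\Zmax)$ rounds (Theorem~\ref{thm:fat}). The bound
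in~\cite{AGP} is $O(\Zmax\log^2 n)$ for both tasks.
\item If the operator acts separately on pieces of at most $g$ bits, and every
cloud link has bandwidth at least $g$, then \cComb{} can be solved in
$O(\Zmax+\log n)$ rounds (Theorem~\ref{thm:modular}). The same bound holds for
every abelian group, if cloud links have bandwidth at least
$2\lceil\log n\rceil$ (Corollary~\ref{cor:group}).
\end{itemize}

\paragraph{Lower bounds.}
Call an algorithm \emph{generic} if all it does is forward bits and apply
$\otimes$ to complete operands (Definition~\ref{def:generic}). The algorithms of
\cite[Theorem~3.15]{AGP} and of Theorems~\ref{thm:main} and~\ref{thm:fat} are
generic. We show that generic algorithms need $\Omega(\Zmax\log(2+n/\Zmax))$
rounds on uniform wheels with fat links (Theorem~\ref{thm:wheel}), and
$\Omega(W\log n\log\log\log n)$ rounds on some symmetric networks
(Theorem~\ref{thm:thin}). Thus, for generic algorithms, the fat-links bound is
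tight and general bandwidths are strictly harder. We do not close the gap
between Theorems~\ref{thm:main} and~\ref{thm:thin}.

\paragraph{Overview of techniques.}
With thin links, an operand has to be split over many paths in order to move
quickly, but all its bits must meet again at one node before $\otimes$ can be
applied. We start the optimal uploads of all operand holders together, and stop
any two bits of different holders that meet at a processor. This removes all
congestion. Holders whose bits mostly reach the cloud can be paired through the
cloud. The stopped bits define a multigraph on the holders, and one round of
this multigraph can be emulated in $O(W)$ rounds. If the multigraph is dense,
then many edge-disjoint spanners can be peeled from it, and they provide enough
short paths between some two holders to carry a whole operand. Repeating this
greedily pairs up a constant fraction of the holders. For fat links, we replace
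the sparse covers used in~\cite{AGP} by a partition.

\paragraph{Paper organization.}
Sec.~\ref{sec:prim} develops the communication primitives. The combining
algorithms are in Sec.~\ref{sec:comb} and the lower bounds in
Sec.~\ref{sec:lb}. Sec.~\ref{sec:conc} lists open problems.

\subsection{Related Work}

The closest work is~\cite{AGP}, and we know of no later improvement of its
combining bounds. Besides the main theorem, it contains algorithms for the wheel
topology, including a pipelined one that we adapt in Sec.~\ref{sec:modular}.

In ordinary undirected networks, Chattopadhyay et al.~\cite{CLLR} determine the
round complexity of functions such as set disjointness up to polylogarithmic
factors, by packing shallow Steiner trees. Emdin, Guerraoui and
Paramonov~\cite{EGP} show that broadcast by routing is within an $O(\log n)$
factor of the time needed to serve the slowest receiver alone. They use a lemma
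of Chuzhoy, Parter and Tan~\cite{CPT}, which turns pairwise short connections
into one low-congestion family of short paths. Our collision graph is a
dynamic-flow analogue of that lemma, adapted to a passive cloud. Haeupler et
al.~\cite{HHKP} aggregate by repeated pairing and packet routing, in a model
where an operand is a token that crosses a link as a whole.

Several of our tools are known. We use the greedy spanner of Alth\"ofer et
al.~\cite{ADDJS} and the scheduling theorem of Leighton, Maggs and
Rao~\cite{LMR}. Peeling edge-disjoint spanners is the method used by Chechik et
al.~\cite{CLPR} to tolerate edge faults. Clustering around a ruling
set~\cite{AGLP} is standard, and Chang et al.~\cite{CHLS} use it to pool global
bandwidth in the HYBRID model, much as we do for fat links. The growth estimates
in Sec.~\ref{sec:lb} resemble those for the postal model~\cite{BK}.

\paragraph{Discussion.}
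Tree packings, and broadcast schedules run backwards, can combine operands
coordinate by coordinate. In such schedules different coordinates of an operand
are merged at different nodes and with different partners. A general operator
does not allow this. The new step in our main algorithm is to find a
\emph{single} partner for each of many holders (Lemma~\ref{lem:many}).

\section{Communication Primitives in Symmetric Networks}
\label{sec:prim}

In this section we recall how a single node writes to the cloud, and then turn
such writes into communication between pairs of nodes.

\subsection{Write Plans}

\begin{definition}
A \textbf{write plan} of horizon $T$ for $i\in V_p$ moves $s$ particles from $i$
to $v_c$ in $T$ steps. In a step each particle waits or crosses one link, at
most $w(e)$ particles cross link $e$, and no particle leaves $v_c$. The
\textbf{write time} $W$ is the least $T$ for which every processing node has a
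plan of horizon $T$.
\end{definition}

A write plan is an integral dynamic flow, and optimal plans can be computed in
polynomial time \cite[Lemma~2.3 and Theorem~2.4]{AGP}. Pipelining along a path
shows that $W\le n+s$. The next lemma is the reduction of
\cite[Theorem~3.17]{AGP} followed by a standard cut argument.

\begin{lemma}\label{lem:W}
In a symmetric network, every deterministic algorithm for \cComb{} requires
$\Omega(W)$ rounds.
\end{lemma}
\begin{proof}
Suppose the algorithm takes $T$ rounds. Fix a node $i$ and give all other nodes
the unit as input, so that the output is $S_i$. Consider the time-expanded
network, with an arc $(u,t)\to(v,t+1)$ of capacity $w(u,v)$ for each link, and
arcs $(u,t)\to(u,t+1)$ of infinite capacity. Let $F$ be the capacity of a
minimum cut from $(i,0)$ to $(v_c,T)$. By induction on time, the messages on the
cut arcs determine all states on the sink side, and hence determine $S_i$. A
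message on $e$, with its metadata, has $2^{O(w(e))}$ possible values, so
$F=\Omega(s)$. By the max-flow min-cut theorem, $F$ particles can move from $i$
to $v_c$ in $T$ steps. Repeating this $O(1)$ times gives a plan for $i$ of
horizon $O(T)$.
\end{proof}

\subsection{The Collision Graph}

Fix a plan of horizon $W$ for each node, and let $A\subseteq V_p$ be a set of
\emph{holders}. The following process is simulated offline. Run the plans of all
holders simultaneously. Each particle is \emph{owned} by the holder at which it
starts. Before each step, as long as some processing node contains two particles
with different owners, remove these two particles and call them a
\emph{couple}. Particles that are never removed reach the cloud and are called
\emph{survivors}.

\begin{definition}
The \textbf{collision graph} $H_A$ is the multigraph on $A$ that has one edge
for each couple, joining its two owners. A holder is \textbf{free} if it owns at
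least $s/2$ survivors.
\end{definition}

Note that $H_A$ has no loops, its degrees are at most $s$, and a holder that is
not free has degree more than $s/2$.

\begin{lemma}\label{lem:collision}
In a symmetric network, each of the following can be done in $O(W)$ rounds.
\begin{enumerate}
\item[(a)] Sending one bit in each direction over every edge of $H_A$.
\item[(b)] Writing an $s$-bit file from every free holder to the cloud.
\item[(c)] Reading a prescribed $s$-bit file from the cloud to every free holder.
\end{enumerate}
\end{lemma}
\begin{proof}
After the removals that precede a step, all particles at any given processing
node have the same owner. Hence the particles that cross a link $e$ in this step
belong to one plan, and there are at most $w(e)$ of them. So the process
respects all bandwidths. By symmetry, so does its \emph{reversal}, in which a
move from $x$ to $y$ in step $t$ becomes a move from $y$ to $x$ in step $W+1-t$.

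For (a), each coupled particle carries a bit from its owner to the node where it
is removed. There the two particles of the couple swap their bits, and the
reversal takes them back to their owners. Only local links are used.

For (b), run the process twice, so that each free holder has at least $s$
survivors. Call the survivors that cross one cloud link in one step of one run a
\emph{batch}. A batch has a single owner. Partition the file of a free holder
into contiguous ranges, one for each of its batches and no longer than that
batch. The particles of a batch carry the bits of its range, and the range is
stored by a single write operation. For (c), reverse this schedule, replacing
each write by a read of the same range.
\end{proof}

\subsection{Routing Between Pairs of Holders}

From now on, $r$ denotes the least integer such that $r\ge2$ and $r^r\ge n$.
Thus $r=O(\log n/\log\log n)$. A path is \emph{short} if it has at most $2r-1$
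edges. All multigraphs below are loopless, and a family of paths may contain the
same path several times.

\begin{lemma}[\cite{ADDJS}]\label{lem:spanner}
Every multigraph $H$ on $k\le n$ vertices has a subgraph with at most $2rk$
edges that contains a short path between the endpoints of each edge of $H$.
\end{lemma}
\begin{proof}
Scan the edges, and keep an edge if the edges kept so far contain no short path
between its endpoints. The result has no cycle of length at most $2r$. If it had
more than $(r+1)k$ edges, it would have a subgraph of minimum degree more than
$r+1$. In that subgraph more than $r^r\ge k$ vertices would lie at distance $r$
from any given vertex, which is impossible.
\end{proof}

\begin{lemma}\label{lem:one}
Let $H$ have $k\le n$ vertices and at least $ks/16$ edges. Then the endpoints of
some edge of $H$ are joined by $s$ short paths that use each edge at most $32r$
times.
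\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:spanner}, delete the edges of the resulting subgraph, and
repeat until no edge is left. This partitions the edges into nonempty sets
$F_1,\dots,F_q$, where $q\ge(ks/16)/(2rk)=s/(32r)$. Take an edge of $F_q$, with
endpoints $u$ and $v$. It was present when each $F_j$ was built, so each $F_j$
contains a short $u$--$v$ path. These $q$ paths are edge-disjoint, and taking
each of them at most $32r$ times gives $s$ paths.
\end{proof}

\begin{lemma}\label{lem:many}
Let $H$ have $k\le n$ vertices, at least $ks/8$ edges, and maximum degree at
most $s$. Then there are at least $k/48$ disjoint pairs of vertices, and $s$
short paths between the vertices of each pair, such that every edge lies on at
most $34r$ paths in total.
\end{lemma}
\begin{proof}
We choose the pairs and their paths one pair at a time. Call an edge
\emph{spent} if it is incident to a vertex of a chosen pair, or if it lies on at
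least $2r$ chosen paths. After $p$ pairs have been chosen, there are at most
$2ps$ edges of the first kind. The chosen paths have total length at most
$2rps$, so there are at most $ps$ edges of the second kind.

As long as $p<k/48$, at least $ks/8-3ps\ge ks/16$ edges are unspent. Apply
Lemma~\ref{lem:one} to the unspent edges to get the next pair and its paths. The
new pair is joined by an unspent edge, so it is disjoint from the earlier pairs.
An edge receives new paths only when it lies on fewer than $2r$ paths, and it
then receives at most $32r$ of them.
\end{proof}

To schedule the paths we use the following result.

\begin{theorem}[\cite{LMR,LMRi}]\label{thm:LMR}
Suppose that packets are given edge-simple paths of length at most $D$, and that
each edge lies on at most $C$ paths. Then all packets can be delivered in
$O(C+D)$ steps, with at most one packet crossing an edge in each direction in a
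step. Such a schedule can be found in expected polynomial time.
\end{theorem}

\section{Computing Combined Values}
\label{sec:comb}

\subsection{Combining in General Symmetric Networks}

We can now prove the main result.

\begin{theorem}\label{thm:main}
In every symmetric network, Alg.~\ref{alg:main} solves \cComb{} with a
commutative operator in $O(W\log^2 n/\log\log n)$ rounds. Its schedule does not
depend on the operator or on the inputs, and can be computed in expected time
polynomial in $s$ and the size of the network.
\end{theorem}

\begin{algorithm}[ht]
\caption{\cComb{} in a symmetric network}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $A:=V_p$; the operand of holder $i$ is $S_i$
\WHILE{$|A|>1$}
\IF{more than $|A|/2$ holders are free}
\STATE pair up the free holders, leaving out at most one
\STATE in each pair, one holder writes its operand to the cloud, and then the other reads it
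\ELSE
\STATE choose pairs and paths in $H_A$ by Lemma~\ref{lem:many}
\STATE in each pair, one holder sends its operand to the other, one bit per path
\ENDIF
\STATE each receiver replaces its operand by the product of the two; the senders leave $A$
\ENDWHILE
\STATE the last holder writes its operand to the cloud
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phase}
An iteration that starts with $k\ge2$ holders removes at least $k/48$ of them,
and takes $O(rW)$ rounds.
\end{lemma}
\begin{proof}
Suppose that $f>k/2$ holders are free. Then $f\ge2$, so they form
$\lfloor f/2\rfloor\ge f/3\ge k/6$ pairs. By Lemma~\ref{lem:collision}(b,c), the
writes and the reads take $O(W)$ rounds.

Otherwise at least $k/2$ vertices of $H_A$ have degree more than $s/2$. Hence
$H_A$ has at least $ks/8$ edges, and Lemma~\ref{lem:many} gives at least $k/48$
pairs. Regard each bit as a packet. By Theorem~\ref{thm:LMR} with $C=34r$ and
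$D=2r$, all bits can be delivered in $O(r)$ steps on $H_A$. By
Lemma~\ref{lem:collision}(a), each step takes $O(W)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\otimes$ is associative and commutative, the product of the holders'
operands always equals $S_1\otimes\cdots\otimes S_n$. By Lemma~\ref{lem:phase}
there are $O(\log n)$ iterations of $O(rW)$ rounds each, and the final write
takes $O(W)$ rounds. The plans, the collision graphs, the pairs and the paths
are computed deterministically in polynomial time from the network alone, and
the packet schedules are computed by Theorem~\ref{thm:LMR}.
\end{proof}

\para{Remark.} Symmetry can be relaxed in two ways. Write plans use no cloud
downlinks, so the theorem still holds if downlinks are wider than uplinks. If
the two directions of every link differ by a factor of at most $\beta$, we may
lower both to their minimum, which multiplies $W$ by at most $\lceil\beta\rceil$.

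\subsection{Combining in Fat-Links Networks}

We recall the parameter used in~\cite{AGP}. Let $B_k(i)$ be the ball of radius
$k$ around $i$ in $G_p$. Let $k(i)$ be the least $k$ such that
$(k+1)\,b_c(B_k(i))\ge s$, or the diameter of $G_p$ if that is smaller. Put
\[
Z_i=k(i)+\frac{s}{b_c(B_{k(i)}(i))},\qquad \Zmax=\Bigl\lceil\max_{i\in V_p}Z_i\Bigr\rceil .
\]
We have added the rounding for convenience, and in proofs we write $Z$ for
$\Zmax$. In a fat-links network $W=\Theta(\Zmax)$, and both \cComb{} and
\cCast{} require $\Omega(\Zmax)$ rounds \cite[Theorems~3.3, 3.4, 3.17
and~3.19]{AGP}.

\begin{theorem}\label{thm:fat}
In a fat-links network, \cComb{} with a commutative operator can be solved in
$O(\Zmax\log(2+n/\Zmax))$ rounds, and \cCast{} can be solved in $O(\Zmax)$
rounds.
\end{theorem}

The idea is to use the same radius for all nodes. Then \emph{every} ball has
enough cloud bandwidth, and it suffices to keep a maximal family of disjoint
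balls.

\begin{lemma}\label{lem:cells}
The set $V_p$ can be partitioned into $m\le\max\{1,n/Z\}$ \emph{cells}, each of
which has cloud bandwidth at least $s/Z$ and a spanning tree of depth at most
$2Z$.
\end{lemma}
\begin{proof}
For every $i$ we have $k(i)\le Z$ and $b_c(B_{k(i)}(i))\ge s/Z$, so
$b_c(B_Z(i))\ge s/Z$. Choose a maximal set of \emph{centers} whose pairwise
distances exceed $2Z$. Assign each node to its nearest center, breaking ties in
favor of the smallest index. By maximality, each node is within distance $2Z$ of
its center. If $x$ is assigned to $c$, then so is every node $y$ on a shortest
$x$--$c$ path, because a center that $y$ prefers to $c$ would also be preferred
by $x$. This gives the spanning trees. The cell of $c$ contains $B_Z(c)$, since
the nodes of this ball are at distance more than $Z$ from all other centers.
Finally, if $m\ge2$ then $|B_Z(c)|>Z$ for each center $c$, as $G_p$ is
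connected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fat}]
In each cell, partition the $s$ bit positions into contiguous ranges, giving at
most $Z\,b_c(x)$ positions to node $x$. To write a string, the center broadcasts
it down the tree in $2Z$ rounds, and each node writes its range in $Z$ rounds.
To read a string, each node reads its range and the ranges are gathered up the
tree, with at most $s$ bits on any link. Cells are disjoint, so all centers can
read or write simultaneously in $O(Z)$ rounds. A read followed by a broadcast
solves \cCast.

For \cComb, a convergecast brings the product of the inputs of each cell to its
center in $2Z$ rounds. Then we repeatedly pair up the centers that hold an
operand. In each pair one center writes its operand, and the other reads it and
multiplies. After $\lceil\log m\rceil$ repetitions a single operand is left, and
it is written to the cloud. The total time is $O(Z(1+\log m))$.
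\end{proof}

\subsection{Modular Combining}
\label{sec:modular}

Following~\cite{AGP}, an operator is \emph{modular with grain size $g$} if the
bit positions can be split into intervals of length at most $g$, called
\emph{grains}, on which the operator acts separately. Vector addition is the
main example. Using the cells, we extend the pipelining bound for the wheel
\cite[Sec.~4.3]{AGP} to all fat-links networks.

\begin{theorem}\label{thm:modular}
Let $\otimes$ be commutative and modular with grain size $g$. In a fat-links
network whose cloud links all have bandwidth at least $g$, \cComb{} can be
solved in $O(\Zmax+\log n)$ rounds.
\end{theorem}
\begin{proof}
We may assume that $g\le s$. Merge adjacent grains as long as their total length
is at most $g$. At most $2s/g+1\le3s/g$ grains remain. Let
$q=\lceil s/(2gZ)\rceil$, and group the grains into at most $6Z$ \emph{segments}
of $q$ consecutive grains (the last may be shorter).

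In one round node $x$ can read or write $\lfloor b_c(x)/g\rfloor\ge b_c(x)/(2g)$
consecutive grains. These integers sum to at least $q$ in each cell. So in each
cell we can partition every segment into contiguous \emph{shares}, one per node,
such that a node can read or write its share in one operation.

Take a binary tree of height $\lceil\log m\rceil$ whose leaves are the cells,
and assign its $m-1$ internal vertices to distinct cells. Each tree vertex has a
file in the cloud. First, each cell writes the product of its inputs to the file
of its leaf. This takes $O(Z)$ rounds, as in Theorem~\ref{thm:fat}. We then
proceed in stages of $O(1)$ rounds. In stage $h+j$, the cell in charge of a
vertex of height $h\ge1$ produces segment $j$ of its file: each node reads its
share of segment $j$ from the files of both children, combines them, and writes
the result. The children have smaller height, so their $j$-th segments were
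written earlier. After $6Z+\lceil\log m\rceil$ stages, the file of the root is
complete.
\end{proof}

\begin{corollary}\label{cor:group}
Let $(\{0,1\}^s,\otimes)$ be an abelian group. In a fat-links network whose
cloud links all have bandwidth at least $2\lceil\log n\rceil$, \cComb{} can be
solved in $O(\Zmax+\log n)$ rounds.
\end{corollary}
\begin{proof}
We postpone carries, as in carry-save addition. Let $n\ge2$ and
$\ell=\lceil\log n\rceil$. The group is isomorphic to a product of cyclic groups
$\mathbb Z_{2^{e}}$ whose exponents $e$ sum to $s$. Each node applies the
isomorphism to its input; here we rely on local computation being free. A
coordinate with $e\le\ell$ forms one grain. A coordinate with $e>\ell$ is split
into at most $2e/\ell$ digits of $\ell$ bits. Each digit is stored in a grain of
$2\ell$ bits, so that a sum of $n$ digits does not overflow. The new operands
have at most $4s$ bits, and Theorem~\ref{thm:modular} adds them with a constant
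slowdown. One center then reads the sum, decodes it, and writes the result.
\end{proof}

\para{Remark.} The federated learning scheme of \cite[Sec.~5.1]{AGP} consists of
one exchange between neighbors followed by vector addition over $\mathbb Z_M$.
If cloud links have bandwidth at least $\lceil\log M\rceil$, then
Theorem~\ref{thm:modular} reduces its time in fat-links networks from
$O(\Zmax\log^2n)$ to $O(\Zmax+\log n)$.

\section{Lower Bounds for Generic Algorithms}
\label{sec:lb}

Sec.~\ref{sec:modular} shows that the structure of a particular operator can
help. Here we consider algorithms that use no such structure.

\begin{definition}\label{def:generic}
A \textbf{value} is either an input, created at its node at time $0$, or the
product of two values, created by a processing node that holds all bits of both.
An algorithm for \cComb{} is \textbf{generic} if its schedule is independent of
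the inputs, its messages and files consist of copies of bits of values, and its
output is a value whose expression tree contains each input exactly once.
\end{definition}

\subsection{The Uniform Wheel}

In the uniform wheel, $G_p$ is a cycle whose links have equal bandwidth, and
every node has a cloud link of bandwidth $b$. Put $z=\sqrt{s/b}$. Since
$b_c(B_k(i))=b\cdot\min\{2k+1,n\}$, we have $\Zmax=\Theta(z)$ whenever
$1\le z\le n$.

\begin{theorem}\label{thm:wheel}
In a uniform wheel with fat links and $1\le z\le n$, every generic algorithm for
\cComb{} requires $\Omega(\Zmax\log(2+n/\Zmax))$ rounds.
\end{theorem}
\begin{proof}
For a value $X$ in the expression tree, let $|X|$ be the number of inputs in it.
We show by induction on $t$ that if $X$ is created at time $t$, then
\begin{equation}\label{eq:growth}
|X|\le(2t+1)\,e^{2t/z}.
\end{equation}
Suppose that $X$ is created at node $v$, and consider the cone
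$K=\{(u,t'):0\le t'\le t-\mathrm{dist}_{G_p}(u,v)\}$. Descend the expression
tree from $X$, stopping at inputs and at values created outside $K$. We reach at
most $2t+1$ inputs created in $K$. If we reach nothing else, \eqref{eq:growth}
holds. Otherwise let $Y_1,Y_2,\dots$ be the values reached that were created
outside $K$, at times $t-a_1\ge t-a_2\ge\cdots$.

The parent of $Y_j$ is created in $K$, and no bit can enter $K$ by waiting or by
crossing a local link. Hence every bit of $Y_1,\dots,Y_j$ is received from the
cloud at a point of $K$ later than time $t-a_j$. There are at most
$1+3+\dots+(2a_j-1)=a_j^2$ such points. So $js\le a_j^2b$, that is,
$a_j\ge z\sqrt j$. In particular $t\ge z$. Since
$\sum_{j\ge1}e^{-2\sqrt j}\le\int_0^\infty e^{-2\sqrt x}\,dx=1/2$, the induction
hypothesis gives
\[
|X|\le(2t+1)\Bigl(1+\sum_j e^{2(t-a_j)/z}\Bigr)
\le(2t+1)\bigl(1+\tfrac12e^{2t/z}\bigr)\le(2t+1)\,e^{2t/z}.
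\]

If the algorithm takes $T$ rounds, then \eqref{eq:growth} and
$2T+1\le ze^{2T/z}$ imply $n\le ze^{4T/z}$. Thus $T\ge(z/4)\ln(n/z)$. Together
with $T=\Omega(\Zmax)$, this proves the theorem.
\end{proof}

\para{Remark.} For $s=b=1$ and the OR operator, the bound holds for all
deterministic algorithms. A CREW PRAM simulates a round of the wheel in $O(1)$
steps, and it needs $\Omega(\log n)$ steps to compute the OR of $n$
bits~\cite{CDR}.

\subsection{Networks With Thin Links}

We now show that the bound $O(W\log n)$, which holds for fat links, fails for
generic algorithms in general symmetric networks.

\begin{theorem}\label{thm:thin}
For infinitely many $n$ there are a symmetric network with $n$ processing nodes
and an operand size $s$, such that every generic algorithm for \cComb{} requires
$\Omega(W\log n\log\log\log n)$ rounds.
\end{theorem}

\paragraph{The network.}
Let $L$ be a sufficiently large power of $4$, and put $N=2^L-1$, $d=L^3$ and
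$s=dL$. Take $N$ \emph{spiders}. A spider has a center and $d$ \emph{legs}, each
a path of $L$ links of bandwidth $s$. The tip of the $c$-th leg is the spider's
\emph{port} of color $c$. For each color, place the $N$ ports of that color on
the vertices of a complete binary tree with $L$ levels, and link the root to the
cloud. The tree links and the cloud links have bandwidth $1$, and are called
\emph{thin}. The placement is chosen in Lemma~\ref{lem:sparse} below.

We have $n=N(dL+1)$, so $\log n=\Theta(L)$. Any node can send $s$ bits to its
center, from there $L$ bits to each port, and then pipeline them up the trees.
Hence $W\le4L$, and it suffices to prove a lower bound of
$\Omega(L^2\log\log L)$ rounds.

A \emph{scale} is a power of two $i$ with $\sqrt L\le i\le L/128$. Let
$\gamma_i=L/(16i)$, which is an integer and at least $8$. Give the leaves of the
trees height $1$. A thin link is \emph{$i$-high} if it is a cloud link or its
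upper endpoint has height more than $i$. There are fewer than $d\,2^{L-i+1}$ such
links. Deleting them splits the trees into \emph{blocks} of fewer than $2^i$
ports each. Let $I_i$ be the bipartite graph in which a spider is adjacent to a
block if it has a port in that block. The edges of $I_i$ correspond to the legs.

\begin{lemma}\label{lem:sparse}
The ports can be placed so that for every scale $i$, any two vertices of $I_i$
are joined by at most two paths of length at most $\gamma_i$.
\end{lemma}
\begin{proof}
Use an independent uniformly random bijection for each color. The union of three
distinct paths with the same endpoints is connected and has more than one cycle.
So if the claim fails at scale $i$, then for some $p\le3\gamma_i$, $I_i$ has a
connected subgraph with $p$ edges and $p-1$ vertices. Such a graph is a tree
plus two edges, so there are at most $4^pp^4\le64^p$ isomorphism types. Each
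vertex has at most $2dN$ possible images in $I_i$. By exposing the ports one at
a time, any $p$ given edges are all present with probability at most
$(2^i/(N-p))^p\le(2^{i+1}/N)^p$. The expected number of such subgraphs is
therefore at most
\[
64^p(2dN)^{p-1}(2^{i+1}/N)^p\le(256\,d\,2^i)^p/N\le2^{2ip}/N\le2^{3L/8}/N,
\]
where we used $2^i\ge2^{\sqrt L}\ge256d$. The sum over the at most $L^2$ choices
of $i$ and $p$ is less than $1$.
\end{proof}

\paragraph{Jobs and transfers.}
Fix a generic algorithm that takes $T=\tau L$ rounds. Clearly $\tau\ge1$, and we
may assume that $\tau\le L^2$. A \emph{job} is a maximal connected part of the
expression tree whose values are all created in one spider. The jobs form a
rooted tree, and there are at least $N$ of them. Let $f(J)\in[0,\tau]$ be the
creation time of the top value of job $J$, divided by $L$.

If $J'$ is a child of $J$, then the top value of $J'$ is \emph{transferred} to a
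different spider. The \emph{delay} of this transfer is $f(J)-f(J')$. For each of
the $s$ bits, fix a route by which it reaches the node that uses it. The
transfer is \emph{$i$-high} if at least $s/2$ of these routes contain an
$i$-high link, and \emph{$i$-low} otherwise.

\begin{lemma}\label{lem:transfers}
The following hold for every job $J$ and every scale $i$.
\begin{enumerate}
\item[(a)] The $j$-th smallest delay of a transfer into $J$ is at least $j/3$.
In particular, $J$ has at most $3\tau$ children.
\item[(b)] At most $8\tau\,2^{L-i}$ transfers are $i$-high.
\item[(c)] Every $i$-low transfer has delay at least $\gamma_i/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At most $3d$ bits enter a spider in a round. If $j$ transfers into $J$ have
delay at most $a$, then $js\le3d\cdot aL$, so $a\ge j/3$.

(b) Counting both directions, the $i$-high links carry at most
$2\cdot d\,2^{L-i+1}\cdot\tau L$ bits in total. Each $i$-high transfer accounts
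for at least $s/2=dL/2$ of them.

(c) Consider an $i$-low transfer of delay $a$ from spider $u$ to spider $v$.
Take one of its routes that avoids the $i$-high links. Extend it along legs to a
walk from the center of $u$ to the center of $v$, and erase loops. We get a path
with at most $(a+2)L$ links. This path traverses every leg that it enters in
full, so it contains at most $a+2$ legs. It begins with a leg of $u$, followed
by a thin link of the original route that leaves the port of this leg.

At most $3T\le3L^3$ bits leave any one port over thin links, whereas there are
more than $s/2=L^4/2$ such routes. So at least three different first legs occur.
Contracting the blocks, we obtain three walks in $I_i$ from $u$ to $v$, of length
at most $a+2$, that have different first edges and do not return to $u$. They
contain three distinct paths. By Lemma~\ref{lem:sparse},
$a>\gamma_i-2\ge\gamma_i/3$.
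\end{proof}

For an integer $1\le i\le L$, let $x_i$ be the $2^{L-i}$-th largest of the
numbers $f(J)$, counted with multiplicity. The next lemma bounds the time spent
at each scale.

\begin{lemma}\label{lem:scale}
For every scale $i$, we have $x_i-x_{i/2}\ge L/(576\ln\gamma_i)$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_i$, $M=2^{L-i}$, $\Delta=x_i-x_{i/2}\ge0$ and
$\lambda=9\ln\gamma/\gamma$. By Lemma~\ref{lem:transfers}(a,c), the delays
$a_1\le a_2\le\cdots$ of the $i$-low transfers into any job satisfy
\[
\sum_j e^{-\lambda a_j}\le\sum_{j\ge1}e^{-\lambda\max\{j,\gamma\}/3}
\le\gamma\cdot\gamma^{-3}+\frac3\lambda\,\gamma^{-3}\le\frac12 .
\]
Call $J'$ a \emph{low descendant} of $J$ if $J'=J$, or $J'$ is a descendant of
$J$ and all transfers between them are $i$-low. Summing generation by
generation, the sum of $e^{-\lambda(f(J)-f(J'))}$ over the low descendants $J'$
of $J$ is at most $2$. Hence at most $2e^{\lambda\Delta}$ of them satisfy
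$f(J')\ge f(J)-\Delta$.

Call a job \emph{late} if $f(J)>x_i$. There are fewer than $M$ late jobs. Call a
job a \emph{seed} if it is not late and it is the root, a child of a late job,
or the sender of an $i$-high transfer. By Lemma~\ref{lem:transfers}(a,b) there
are at most $1+3\tau M+8\tau M\le12\tau M$ seeds. Every job that is not late is
a low descendant of a seed. Counting the jobs with $f(J)\ge x_{i/2}$, we get
\[
2^{i/2}M\le M+12\tau M\cdot2e^{\lambda\Delta}\le25\,\tau Me^{\lambda\Delta}.
\]
Since $i\ge\sqrt L$ and $\tau\le L^2$, for large $L$ this gives
$\lambda\Delta\ge(i/2)\ln2-\ln(25\tau)\ge i/4$. Therefore
$\Delta\ge i\gamma/(36\ln\gamma)=L/(576\ln\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
As $i$ ranges over the scales, $\gamma_i$ ranges over the numbers $2^j$ with
$3\le j\le\frac12\log L-4$. The differences in Lemma~\ref{lem:scale} telescope,
so
\[
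\tau\ge\frac{L}{576\ln2}\sum_{j=3}^{\frac12\log L-4}\frac1j=\Omega(L\log\log L).
\]
Hence $T=\tau L=\Omega(L^2\log\log L)$, as required.
\end{proof}

\para{Remark: Directed networks.} Without any symmetry, generic algorithms can
be slower than $W$ by a linear factor. Give every node an uplink of bandwidth
$s$. Give one node $h$ the only downlink, and one-way links to all other
processing nodes, all of bandwidth $s$. Then any single node can read or write a
file in $O(1)$ rounds. For each $i\ne h$, follow the expression tree upward from
$S_i$ as long as the values are created at $i$. This gives $n-1$ distinct
values. Each of them, except possibly the output, is used at another processing
node and so must cross the downlink. Thus $n-2$ rounds are needed.

\section{Conclusion and Open Problems}
\label{sec:conc}

We have shown that commutative combining can be done in near-optimal time in
every symmetric CWC network with one cloud node, and we have determined the
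worst-case time of generic algorithms in fat-links networks as a function of
$\Zmax$ and $n$. Several questions remain.

For generic algorithms in symmetric networks, the worst-case ratio between the
combining time and $W$ lies between $\Omega(\log n\log\log\log n)$ and
$O(\log^2n/\log\log n)$. What is its true order? For fat links, is there a
commutative operator for which unrestricted algorithms need more than
$O(\Zmax+\log n)$ rounds? Finally, the approximation question of~\cite{AGP}
remains open for non-commutative operators in general topologies, and for
directed networks, where $W$ is too weak a lower bound for generic algorithms.

\begin{thebibliography}{99}

\bibitem{AGP}
Y.~Afek, G.~Giladi, and B.~Patt-Shamir.
Distributed computing with the cloud.
arXiv:2109.12930, 2021. Theorem and section numbers refer to this version.

\bibitem{ADDJS}
I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares.
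On sparse spanners of weighted graphs.
\emph{Discrete \& Computational Geometry}, 9:81--100, 1993.

\bibitem{AGLP}
B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin.
Network decomposition and locality in distributed computation.
In \emph{Proc.\ FOCS}, 1989.

\bibitem{BK}
A.~Bar-Noy and S.~Kipnis.
Designing broadcasting algorithms in the postal model for message-passing systems.
\emph{Mathematical Systems Theory}, 27:431--452, 1994.

\bibitem{CHLS}
Y.-J. Chang, O.~Hecht, D.~Leitersdorf, and P.~Schneider.
Universally optimal information dissemination and shortest paths in the HYBRID
distributed model. arXiv:2311.09548, 2023.

\bibitem{CLLR}
A.~Chattopadhyay, M.~Langberg, S.~Li, and A.~Rudra.
Tight network topology dependent bounds on rounds of communication.
arXiv:1608.03313, 2016.

\bibitem{CLPR}
S.~Chechik, M.~Langberg, D.~Peleg, and L.~Roditty.
Fault tolerant spanners for general graphs.
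\emph{SIAM Journal on Computing}, 39(7):3403--3423, 2010.

\bibitem{CPT}
J.~Chuzhoy, M.~Parter, and Z.~Tan.
On packing low-diameter spanning trees.
In \emph{Proc.\ ICALP}, 2020.

\bibitem{CDR}
S.~Cook, C.~Dwork, and R.~Reischuk.
Upper and lower time bounds for parallel random access machines without
simultaneous writes.
\emph{SIAM Journal on Computing}, 15(1):87--97, 1986.

\bibitem{EGP}
G.~Emdin, R.~Guerraoui, and A.~Paramonov.
On the completion time of broadcast.
arXiv:2611.37489, 2026.

\bibitem{HHKP}
B.~Haeupler, D.~E. Hershkowitz, A.~Kahng, and A.~D. Procaccia.
Computation-aware data aggregation.
arXiv:1806.05701, 2018.

\bibitem{LMR}
F.~T. Leighton, B.~M. Maggs, and S.~B. Rao.
Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps.
\emph{Combinatorica}, 14(2):167--186, 1994.

\bibitem{LMRi}
F.~T. Leighton, B.~M. Maggs, and A.~W. Richa.
Fast algorithms for finding $O(\text{congestion}+\text{dilation})$ packet routing schedules.
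\emph{Combinatorica}, 19(3):375--401, 1999.

\end{thebibliography}
\end{document}
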